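\documentclass[final,1p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{formula}[thm]{Berger--Wang Formula}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\numberwithin{equation}{section}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A short proof of the spectral finiteness property for a pair of
$d\times d$ matrices one of which has rank one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Dai, Huang, Liu and Xiao that the
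joint/generalized spectral radius of a pair $\{A,B\}$ of $d\times d$ matrices,
with $B$ of rank one, is realized by a finite product. Write $B=uv^{\T}$. If $A$
and all the matrices $A^kB$, $k\ge0$, have spectral radius less than $1$, then
for small $\eps>0$ both $A$ and $B$ are strict contractions for the norm
\[
\|x\|=\max_{k\ge0}|v^{\T}A^kx|+\eps\sum_{k\ge0}\|A^kx\|_2 .
\]
The theorem follows by scaling. The proof works for real or complex matrices in
every dimension. It uses no Barabanov norm, no reduction to irreducible pairs,
no Berger--Wang formula and no decomposition of long products.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $\bS$ be a nonempty finite set of real or complex $d\times d$ matrices, and
let $\bS^n$ be the set of products of $n$ factors from $\bS$. We let all
matrices act on column vectors in $\C^d$. A norm on $\C^d$ and the operator norm
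it induces are denoted by the same symbol, and $\|\cdot\|_2$ is the Euclidean
norm. The \emph{joint spectral radius} of G.-C.~Rota and G.~Strang~\cite{RS} is
\[
\hat\rho(\bS)=\lim_{n\to\infty}\ \max_{P\in\bS^n}\|P\|^{1/n}.
\]
It is the same for all norms, and it is less than $1$ exactly when the switched
system $x_n=S_nx_{n-1}$, $S_n\in\bS$, is exponentially stable uniformly over all
switching signals; see~\cite{Jun09} for background. With the spectral radius
$\rho(P)$ in place of the norm one obtains the \emph{generalized spectral
radius} of I.~Daubechies and J.~Lagarias~\cite{DL},
\[
\rho(\bS)=\limsup_{n\to\infty}\ \max_{P\in\bS^n}\rho(P)^{1/n}.
\]
For every $n\ge1$, every $P\in\bS^n$ and every norm on $\C^d$,
\begin{equation}\label{eq:chain}
\rho(P)^{1/n}\ \le\ \rho(\bS)\ \le\ \hat\rho(\bS)\ \le\ \max_{S\in\bS}\|S\|.
\end{equation}
The three inequalities come, in order, from $\rho(P^m)=\rho(P)^m$, from
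$\rho(\cdot)\le\|\cdot\|$, and from submultiplicativity. A much deeper fact,
which we shall not use, is that the middle one is never strict.

\begin{formula}[\cite{BW}]
Every nonempty finite set $\bS\subset\C^{d\times d}$ satisfies
$\rho(\bS)=\hat\rho(\bS)$.
\end{formula}

It is natural to ask when the first inequality can be made an equality too.

\begin{problem}[Spectral finiteness property]
For which $\bS$ are there $n\ge1$ and $P\in\bS^n$ with $\rho(P)^{1/n}=\rho(\bS)$?
\end{problem}

The finiteness conjecture \cite{DL,Gur,LW} predicted that every finite set has
this property. It fails already for pairs of $2\times2$ matrices, as
T.~Bousch and J.~Mairesse~\cite{BM} showed; see also \cite{BTV,Koz} and the
explicit example in~\cite{HMST}. Positive results therefore need a hypothesis on
$\bS$. Examples are those for pairs of $2\times2$ matrices with entries in
$\{0,1\}$ or in $\{-1,0,1\}$ \cite{JB,CGSZ}.

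X.~Dai, Y.~Huang, J.~Liu and M.~Xiao~\cite{DHLX} established the property for
every pair of real $d\times d$ matrices containing a matrix of rank one. Their
proof reduces to irreducible pairs, takes a Barabanov norm~\cite{Bar}, and
analyses switching signals for each Jordan form of the rank-one matrix. It also
uses the Berger--Wang formula and Fenichel's uniformity theorem.
I.D.~Morris~\cite{Mor11}, and Liu and Xiao~\cite{LX}, extended the result to
finite sets with at most one member of higher rank. Both papers apply the
pigeonhole principle to a long product that is extremal for an extremal norm,
and both need a reduction to smaller dimensions to obtain that norm.

The simplest earlier argument known to us is that of
P.~Laskawiec~\cite[Lemmas~6.5 and~6.6]{Las}. It is written for irreducible real
$2\times2$ pairs, but it adapts to any dimension. With $B$ the rank-one matrix
and $A$ the other, he permutes each product containing $B$ cyclically into the
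form $A^{k_1}B\cdots A^{k_m}B$ and factors its trace. He shows separately that
the supremum of $\rho(A)$ and the numbers $\rho(A^kB)^{1/(k+1)}$ is attained,
and he passes to the joint spectral radius by the Berger--Wang formula. Similar
factorizations occur in \cite[Corollary~2.5]{DHLX} and, for the lower spectral
radius, in~\cite[Section~2]{Mor15}.

In this paper we replace these steps by one explicit norm. We prove the theorem
of \cite{DHLX} in the following sharper form, which is due to
Morris~\cite[Corollary~1.4]{Mor11}.

\begin{thm}\label{thm:finite}
Let $\bS=\{A,B\}$ be a pair of real or complex $d\times d$ matrices with
$\rank B\le1$. Then $\bS$ has the spectral finiteness property. More precisely,
\[
\rho(\bS)=\hat\rho(\bS)
=\max\bigl\{\rho(A),\ \rho(B),\ \rho(AB)^{1/2},\ \rho(A^2B)^{1/3},\ \dots\bigr\},
\]
and the maximum is attained.
\end{thm}

As in \cite{DHLX}, we deduce finiteness from a statement about stability.

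\begin{thm}\label{thm:stable}
Let $A,B$ be real or complex $d\times d$ matrices with $\rank B\le1$. Suppose
that $\rho(A)<1$ and that $\rho(A^kB)<1$ for all $k\ge0$. Then there is a norm
on $\C^d$ for which $\|A\|<1$ and $\|B\|<1$. In particular, the switched system
generated by $\{A,B\}$ is exponentially stable under arbitrary switching.
\end{thm}

The hypothesis holds if every product of $A$ and $B$ has spectral radius less
than $1$, so this contains \cite[Theorem~1.4]{DHLX}. Our contribution is the
proof. Its norm is built from two familiar pieces, a maximum and a sum along
the orbits of $A$. Norms defined by suprema over orbits go back to~\cite{RS},
and the unit ball of our maximum is the maximal output admissible set of
E.G.~Gilbert and K.T.~Tan~\cite{GT}. The sum is the classical Lyapunov norm of a
single stable matrix.

Section~\ref{sec2} proves both theorems and derives a stability test for
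rational matrices. Section~\ref{sec3} gives two examples. In Section~\ref{sec4}
we apply the same norm to larger sets.

\section{Finiteness property of a pair of $d\times d$ matrices}\label{sec2}

Besides \eqref{eq:chain}, we need two facts from linear algebra: if $\rho(A)<1$
then $A^k\to0$ geometrically, and $\rho(yv^{\T})=|v^{\T}y|$ for all vectors
$y,v$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
Write $B=uv^{\T}$. Since $A^k\to0$ geometrically, for each $\eps>0$ the formula
\begin{equation}\label{eq:norm}
\|x\|=\max_{k\ge0}|v^{\T}A^kx|+\eps\sum_{k\ge0}\|A^kx\|_2
\end{equation}
defines a norm. The maximum exists because its terms tend to $0$.

Replacing $x$ by $Ax$ removes the term $k=0$ from the maximum and from the sum.
So $\|Ax\|<\|x\|$ for $x\ne0$, and $\|A\|<1$ by compactness of the unit sphere.

Since $Bx=(v^{\T}x)u$ and $|v^{\T}x|\le\|x\|$, we have $\|B\|\le\|u\|$. For
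$x=u$, each term of the maximum is $|v^{\T}A^ku|=\rho(A^kB)<1$. Hence $\|u\|<1$
when $\eps$ is small enough.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}}]
By \eqref{eq:chain}, it is enough to show that one of the listed numbers is at
least $\hat\rho(\bS)$. This is clear if $\hat\rho(\bS)=0$. Otherwise, divide $A$
and $B$ by $\hat\rho(\bS)$, so that $\hat\rho(\bS)=1$. By \eqref{eq:chain}, no
norm now has both $\|A\|<1$ and $\|B\|<1$. So, by Theorem~\ref{thm:stable}, one
of $A,B,AB,A^2B,\dots$ has spectral radius at least~$1$.
\end{proof}

This completes the proof of the main results. In \cite{DHLX}, decidability of
stability is deduced from the finiteness property through
\cite[Proposition~1]{JB}. For rational matrices one can also give a direct test.

\begin{cor}\label{cor:decide}
There is an algorithm which, given $A,B\in\mathbb{Q}^{d\times d}$ with
$\rank B\le1$, decides whether $\hat\rho(\{A,B\})<1$.
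\end{cor}

\begin{proof}
By Theorem~\ref{thm:finite}, we must decide whether $\rho(A)<1$ and
$\rho(A^kB)<1$ for all $k\ge0$. The first condition is decided by the
Schur--Cohn test on the characteristic polynomial of $A$. If it holds, search
for an $N\ge1$ such that, in the maximum row sum norm,
\[
\|A^N\|_\infty\le1\qquad\text{and}\qquad
\|A^sB\|_\infty<1\quad\text{for }N\le s<2N.
\]
The search stops because $A^k\to0$. Every $k\ge N$ has the form $jN+s$ with
$j\ge0$ and $N\le s<2N$, so
$\rho(A^kB)\le\|A^N\|_\infty^j\|A^sB\|_\infty<1$. It remains to compare the $N$
rational numbers $\rho(A^kB)=|\tr(A^kB)|$, $0\le k<N$, with $1$.
\end{proof}

\section{Illustrative examples}\label{sec3}

The first example shows how \eqref{eq:norm} is related to the Barabanov norms
of the earlier proofs.

\begin{Example}[See \cite{JB} and {\cite[Example~1]{DHLX}}]
Let
\[
A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad
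B=\begin{bmatrix}0&1\\0&0\end{bmatrix}=e_1e_2^{\T}.
\]
Here $e_2^{\T}A^kx=kx_1+x_2$, so $\rho(A^kB)=k$. Put $r=4^{1/5}$. Since
$5/4<r<4/3$, the sequence $k/r^{k+1}$ is largest at $k=4$, where it equals $1$.
Also $\rho(A)=1<r$. By Theorem~\ref{thm:finite}, the joint spectral radius is
$r$, and $A^4B$ realizes it.

Now apply \eqref{eq:norm} to the pair $\{A/r,B/r\}$, with $u=e_1$, $v=e_2/r$ and
$\eps=0$. The result,
\[
\|x\|=\max_{k\ge0}\ r^{-k-1}|kx_1+x_2|,
\]
is still a norm, and $\|e_1\|=1$. The term $k=0$ equals $\|Bx\|/r$, and the
largest of the other terms equals $\|Ax\|/r$. Thus
\[
\max\{\|Ax\|,\|Bx\|\}=r\|x\|\qquad\text{for all }x,
\]
which is the defining property of a Barabanov norm.
\end{Example}

The second example shows that none of the conditions in
Theorem~\ref{thm:stable} can be dropped when the dimension is arbitrary.

\begin{Example}
Fix $m\ge1$ and let $d=m+1$. Define $Ae_i=e_{i+1}$ for $i<d$, $Ae_d=0$, and
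$B=e_1e_d^{\T}$. Then $\rho(A)=0$, and $\rho(A^kB)$ equals $1$ for $k=m$ and $0$
for every other $k$. So only the condition on $A^mB$ fails. For $A=0$ and
$B=\diag(1,0)$, only the condition on $B$ fails. For $A=\diag(1,0)$ and
$B=\diag(0,\frac12)$, only the condition on $A$ fails. All these pairs have
joint spectral radius $1$.
\end{Example}

\section{Concluding remarks}\label{sec4}

The norm \eqref{eq:norm} contracts $A$ by construction. The rank hypothesis
reduces the estimate for $B$ to the single vector $u$, and at that vector the
terms of the maximum are the spectral radii of the products $A^kB$. This is why
no product with two factors $B$ has to be examined.

Nothing here depends on $A$ being a single matrix. The same proof gives the
following result of Morris~\cite[Theorem~1.1]{Mor11}, who shows in addition that
no rank-one factor need be repeated.

\begin{prop}\label{prop:sets}
Let $\bR\subset\bS$ be nonempty finite subsets of $\C^{d\times d}$ such that
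every member of $\bS\setminus\bR$ has rank at most one. If
$\hat\rho(\bR)<\hat\rho(\bS)$, then $\hat\rho(\bS)=\rho(P)^{1/n}$ for some
$n\ge1$ and $P\in\bS^n$.
\end{prop}

\begin{proof}
Add the members of $\bS\setminus\bR$ to $\bR$ one at a time, and consider the
first step at which the joint spectral radius reaches $\hat\rho(\bS)$. After
scaling, this reduces us to the case $\bS=\bR\cup\{B\}$, with $B=uv^{\T}$ and
$\hat\rho(\bR)<\hat\rho(\bS)=1$. Put $\bR^0=\{I\}$. Since
$\max_{Q\in\bR^k}\|Q\|_2\to0$ geometrically,
\[
\|x\|=\max_{k\ge0}\max_{Q\in\bR^k}|v^{\T}Qx|
+\eps\sum_{k\ge0}\max_{Q\in\bR^k}\|Qx\|_2
\]
is a norm for each $\eps>0$. For $A\in\bR$ we have $\bR^kA\subset\bR^{k+1}$, so
$\|Ax\|\le\|x\|-\eps\|x\|_2$ and $\|A\|<1$. As before, $\|B\|\le\|u\|$. If all
the numbers $|v^{\T}Qu|=\rho(QB)$ were less than $1$, then $\|u\|<1$ for small
$\eps$, and \eqref{eq:chain} would give $\hat\rho(\bS)<1$. So some $\rho(QB)$ is
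at least $1$, and it equals $1$ by \eqref{eq:chain}.
\end{proof}

Take $\bR=\{A\}$, for which $\hat\rho(\bR)=\rho(A)$ by Gelfand's formula. We
recover the theorem of \cite{Mor11,LX} that every nonempty finite set of
$d\times d$ matrices with at most one member of rank greater than one has the
spectral finiteness property. The counterexamples in dimension two cited in
Section~\ref{sec1} show that two members of rank two cannot be allowed.

\end{document}
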